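\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Convergence for Bilevel Polynomial Optimization]
{A Short Convergence Proof for the Lagrange Multiplier Expression Method
in Bilevel Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the exchange algorithm of Nie, Wang, Ye and Zhong
for bilevel polynomial optimization.
We give a short proof of their theorem that its accumulation points
are global minimizers.
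The proof evaluates each cut at the next point of a convergent subsequence
and takes a single limit.
Under the assumptions made for the algorithm,
the value function is not needed in the argument,
and its continuity can be deleted from the hypotheses.
A comparison of two iterates also bounds
the number of loops needed for a given accuracy.
\end{abstract}

\maketitle

\section{Introduction}

A bilevel polynomial optimization problem is
\begin{equation}\label{bop}
\left\{\begin{array}{rl}
F^*:=\min\limits_{x\in\re^n,\,y\in\re^p} & F(x,y)\\
\st & h_i(x,y)=0\ (i\in\mc{E}_1),\quad h_j(x,y)\ge 0\ (j\in\mc{I}_1),\\
    & y\in S(x).
\end{array}\right.
\end{equation}
Here $S(x)$ consists of the global minimizers of the lower level problem
\[
(P_x)\qquad v(x):=\inf_{z\in Z(x)} f(x,z),
\]
whose feasible set is
\[
Z(x):=\{z\in\re^p \mid g_i(x,z)=0\ (i\in\mc{E}_2),\
g_j(x,z)\ge 0\ (j\in\mc{I}_2)\}.
\]
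The functions $F,f,h_i,g_j$ are polynomials and the index sets are finite.
The function $v$ is called the value function.
Let $\mc{U}$ be the closed set of pairs $(x,y)$ that satisfy
the constraints given by the $h_i,h_j$ and have $y\in Z(x)$.
The feasible set of \eqref{bop} is then
\[
\mc{F}:=\{(x,y)\in\mc{U}\mid f(x,y)\le f(x,z)\ \ \forall z\in Z(x)\}.
\]
As in \cite{NWYZ,NYZ}, the set $S(x)$ is assumed to be nonempty
whenever $(x,y)\in\mc{U}$ for some $y$.

Since $\mc{F}$ is described by infinitely many inequalities,
the exchange technique of semi-infinite programming \cite{BF,HK} is a natural tool.
It was applied to \eqref{bop} in \cite{NWY},
with convergence guaranteed when $Z(x)$ does not depend on $x$.
Nie, Wang, Ye and Zhong \cite{NWYZ} treated the general case.
They start from the Karush-Kuhn-Tucker (KKT) relaxation,
written with the Lagrange multiplier expressions of \cite{Nie19},
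and add cuts $f(x,y)\le f(x,q(x,y))$,
where the polynomial map $q$ takes its values in $Z(x)$.
Their main result \cite[Theorem~3.6]{NWYZ} says that an accumulation point
of the iterates solves \eqref{bop},
if the maps $q$ are equicontinuous and $v$ is continuous there.

Analogous theorems were later proved for generalized Nash equilibrium problems
\cite[Theorem~3.7]{NTZ} and for generalized semi-infinite programs
\cite[Theorem~3.5]{HN}, \cite[Theorem~4.5]{HNZ}.
Hu and Nie \cite{HN} point out that their algorithm fits
the conceptual exchange method of Still \cite{Still}.
The proofs in \cite{NWYZ,NTZ,HN,HNZ} are elementary and share one plan.
First, a cut is fixed and the iterates tend to their limit.
Second, the optimality gap at the limit is split into differences
that involve this cut and the value function.
Third, the index of the cut tends to infinity,
and the differences are controlled by equicontinuity and by the continuity of $v$.
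To secure that continuity, \cite{NWYZ} appeals to restricted inf-compactness
and constraint qualifications.

\subsection*{Contributions}

We replace this plan by one passage to the limit in two inequalities.
Let $(x^*,y^*,z^*)$ be the limit of a subsequence of
the iterates and their lower level minimizers.
\begin{itemize}
\item Each iterate in the subsequence satisfies the cut made at the one before it.
In the limit, $y^*$ is at least as good as $z^*$ for $(P_{x^*})$.
\item Each lower level minimizer is at least as good as the value of
a fixed map $q$ that passes through a point of $S(x^*)$.
In the limit, $z^*$ is optimal for $(P_{x^*})$.
\end{itemize}
There is no iterated limit, no gap function and no splitting estimate.
The map $q$ in the second item exists by a standing assumption of \cite{NWYZ},
so the continuity of $v$ turns out to be a redundant hypothesis.
If that continuity is assumed instead, the second item is immediate.
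Theorem~\ref{thm:main} covers both cases.

Both devices are classical in other settings.
Comparing two terms of a convergent subsequence is familiar from
cutting plane and exchange methods \cite{Kelley,BF};
see \cite[Lemma~2]{HPT} for such an argument with a fixed compact index set.
The second item is the usual semicontinuity argument
in Berge's maximum theorem \cite{Berge}.
Our contribution is to see that these two devices
give the theorem of \cite{NWYZ} directly, with one hypothesis fewer.

Section~\ref{sc:pre} recalls the KKT relaxation and polynomial extensions.
Section~\ref{sc:main} states the algorithm and proves its convergence.
Section~\ref{sc:con} concludes with an example about
the way the lower level problem is solved.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $\N$ for the set of nonnegative integers
and $\|\cdot\|$ for the Euclidean norm.
A pair $(x,y)$ is abbreviated to $w$, and superscripts carry over:
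$w^{(k)}=(x^{(k)},y^{(k)})$ and $w^*=(x^*,y^*)$.

\subsection{Lagrange multiplier expressions}

Suppose the multipliers of $(P_x)$ satisfy
$\lambda_j d_j(x,z)=\phi_j(x,z)$ at all KKT points,
for nonzero polynomials $d_j,\phi_j$ with $d_j\ge0$ on $\mc{U}$.
Let $D$ be the least common multiple of the $d_j$.
Clearing denominators in the KKT system gives the set
\begin{equation}\label{K}
\mc{K}:=\left\{(x,z)\ \left|\
\begin{array}{c}
D\,\nabla_z f=\sum_{j\in\mc{E}_2\cup\mc{I}_2}(D/d_j)\,\phi_j\nabla_z g_j,\\[2pt]
\phi_j\ge0,\quad \phi_jg_j=0\quad(j\in\mc{I}_2)
\end{array}\right.\right\}
\end{equation}
of \cite{NWYZ}. It is closed, and it contains every KKT point
at which all $d_j$ are nonnegative.
The formula \eqref{K} plays no part in the convergence proof.

\subsection{Polynomial extensions}

Let $\hat w\in\mc{U}$ and $\hat z\in Z(\hat x)$.
A \emph{polynomial extension} of $\hat z$ at $\hat w$
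is a polynomial map $q:\re^{n+p}\to\re^p$ with
\[
q(\hat w)=\hat z,\qquad q(w)\in Z(x)\quad\forall\, w=(x,y)\in\mc{U}.
\]
The algorithm of \cite{NWYZ} is proposed under the following condition,
which is Assumption~3.2 there.

\begin{assumption}\label{as:ext}
If $\hat w\in\mc{U}\cap\mc{K}$, then each $\hat z\in S(\hat x)$
has a polynomial extension at $\hat w$.
\end{assumption}

\section{General Bilevel Polynomial Optimization}\label{sc:main}

We recall the algorithm in Subsection~\ref{ssc:alg}
and analyze it in Subsection~\ref{ssc:conv}.
No result from the literature is used in the proofs.

\subsection{The algorithm}\label{ssc:alg}

\begin{alg}[{\cite[Algorithm~3.3]{NWYZ}}]\label{alg}
Start with $\mc{U}_0:=\mc{U}\cap\mc{K}$ and $k:=0$.
\begin{itemize}
\item[Step~1] Compute a global minimizer $w^{(k)}$ of
\[
(P_k)\qquad \min\ F(w)\quad\st\quad w\in\mc{U}_k .
\]
\item[Step~2] Compute a global minimizer $z^{(k)}$ of
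\[
(Q_k)\qquad \min\ f(x^{(k)},z)\quad\st\quad
z\in Z(x^{(k)}),\ (x^{(k)},z)\in\mc{K}.
\]
Stop if $f(x^{(k)},z^{(k)})=f(x^{(k)},y^{(k)})$.
\item[Step~3] Choose a polynomial extension $q^{(k)}$ of $z^{(k)}$ at $w^{(k)}$,
and add the $k$th cut:
\[
\mc{U}_{k+1}:=\{w\in\mc{U}_k\mid f(x,y)\le f(x,q^{(k)}(w))\}.
\]
Increase $k$ by one and return to Step~1.
\end{itemize}
\end{alg}

In \cite{NWYZ}, the subproblems are solved by
Moment-SOS relaxations \cite{Las01}.
The constraint set $\mc{K}$ is there to speed up the computation,
and it must not discard the lower level minimizers.

\begin{assumption}\label{as:kkt}
We have $\mc{F}\subseteq\mc{K}$, and $z^{(k)}\in S(x^{(k)})$ in every loop.
\end{assumption}

This holds if the lower level minimizers are KKT points
at which the $d_j$ are nonnegative.
It is how the KKT hypothesis enters \cite{NWYZ}:
the proof of Theorem~3.6 there takes both statements as given.
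Example~\ref{ex} shows that the second one cannot be left out.

\subsection{Convergence analysis}\label{ssc:conv}

The second alternative in condition (e) below gives \cite[Theorem~3.6]{NWYZ}.
The first alternative asks nothing of the value function.

\begin{theorem}\label{thm:main}
Let Algorithm~\ref{alg} be run under Assumption~\ref{as:kkt}, and suppose that
\begin{itemize}
\item[(a)] every $(P_k)$ and every $(Q_k)$ has a global minimizer;
\item[(b)] the algorithm generates an infinite sequence $(w^{(k)},z^{(k)})$;
\item[(c)] $(w^*,z^*)$ is an accumulation point of this sequence;
\item[(d)] $\sup_{k\in\N}\|q^{(k)}(w)-q^{(k)}(w^*)\|\to0$ as $w\to w^*$;
\item[(e)] Assumption~\ref{as:ext} holds, or $v$ is continuous at $x^*$.
\end{itemize}
Then $w^*=(x^*,y^*)$ is a global minimizer of \eqref{bop}.
\end{theorem}

\begin{proof}
Take all limits along a subsequence on which $(w^{(k)},z^{(k)})\to(w^*,z^*)$,
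and let $k'$ be the index that follows $k$ in it.
The closed set $\mc{U}\cap\mc{K}$ contains $w^*$.
Since $k'>k$, the point $w^{(k')}$ satisfies the $k$th cut:
\begin{equation}\label{one}
f(x^{(k')},y^{(k')})\le f\big(x^{(k')},q^{(k)}(w^{(k')})\big).
\end{equation}
Both $w^{(k)}$ and $w^{(k')}$ tend to $w^*$, so by (d) the vector
$q^{(k)}(w^{(k')})$ has the same limit $z^*$ as $q^{(k)}(w^{(k)})=z^{(k)}$.
Thus \eqref{one} gives $f(x^*,y^*)\le f(x^*,z^*)$.

Under Assumption~\ref{as:ext}, let $q$ be a polynomial extension at $w^*$
of some $\hat z\in S(x^*)$.
As $z^{(k)}\in S(x^{(k)})$ and $q(w^{(k)})\in Z(x^{(k)})$, we have
\begin{equation}\label{two}
f(x^{(k)},z^{(k)})\le f\big(x^{(k)},q(w^{(k)})\big),
\end{equation}
which gives $f(x^*,z^*)\le f(x^*,\hat z)$.
If instead $v$ is continuous at $x^*$, then
$f(x^*,z^*)=\lim v(x^{(k)})=v(x^*)$.
In either case $y^*\in S(x^*)$, so $w^*\in\mc{F}$.

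Finally, each $w\in\mc{F}$ lies in $\mc{U}_0$ and satisfies all the cuts,
because their maps send $w$ into $Z(x)$.
Hence $F(w^{(k)})\le F(w)$, and so $F(w^*)\le F(w)$.
\end{proof}

\begin{remark}
When $Z(x)$ does not depend on $x$, constant maps serve as extensions.
With this choice, conditions (d) and (e) are automatic,
even if the lower level feasible set is unbounded.
\end{remark}

The inequalities \eqref{one} and \eqref{two} can also be applied
to two iterates without taking any limit.
This bounds the number of loops, a question related to
the complexity problem raised in \cite[Section~6]{NWYZ}.

\begin{prop}\label{prop:loops}
Let Assumption~\ref{as:kkt} hold, and let $L,R,\epsilon>0$.
Suppose $\mc{U}_0$ lies in a cube of side $R$, and each function
$\psi_k(w):=f(x,q^{(k)}(w))$ is $L$-Lipschitz on $\mc{U}_0$.
Then $f(x^{(k)},y^{(k)})>v(x^{(k)})+\epsilon$ holds in at most
$\lceil 2LR\sqrt{n+p}/\epsilon\rceil^{n+p}$ loops.
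\end{prop}

\begin{proof}
Let $j<k$ be two such loops, and put $\delta:=\|w^{(j)}-w^{(k)}\|$.
Since $\psi_j(w^{(j)})=v(x^{(j)})\le\psi_k(w^{(j)})$, the $j$th cut yields
\begin{align*}
f(x^{(k)},y^{(k)})&\le\psi_j(w^{(k)})\le\psi_j(w^{(j)})+L\delta\\
&\le\psi_k(w^{(j)})+L\delta\le\psi_k(w^{(k)})+2L\delta=v(x^{(k)})+2L\delta .
\end{align*}
So $\delta>\epsilon/(2L)$.
The cube can be divided into the stated number of subcubes
of diameter at most $\epsilon/(2L)$,
and each of them contains the iterate of at most one such loop.
\end{proof}

\section{Conclusions and discussions}\label{sc:con}

The convergence of Algorithm~\ref{alg} follows from
the two inequalities \eqref{one} and \eqref{two}.
The polynomial extensions that make the cuts valid
also supply all the lower level stability that the proof requires.

We end with a comment on Assumption~\ref{as:kkt}.
In \cite[Assumption~3.1]{NWYZ}, the denominators $d_j$
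are required to be nonnegative only on $\mc{U}$.
If the upper level constraints involve $y$,
then a pair $(x,z)$ with $z\in S(x)$ may lie outside $\mc{U}$,
and $(Q_k)$ may miss it.
The property $z^{(k)}\in S(x^{(k)})$ therefore has to be read
as part of the hypotheses of \cite[Theorem~3.6]{NWYZ},
as the next example shows.
It can always be ensured by solving $(P_{x^{(k)}})$ itself in Step~2.

\begin{exm}\label{ex}
Consider the problem
\[
\left\{\begin{array}{cl}
\min\limits_{x\in\re,\,y\in\re^2} & -(1-x)(y_1-x)^2\\
\st & 0\le x\le1,\ \ 0\le y_1\le 1,\ \ (x-1)y_2\ge0,\ \ y\in S(x),
\end{array}\right.
\]
with the lower level problem
\[
\min_{z\in\re^2}\ (z_1-x)^2+z_2-2z_2^2\quad\st\quad z_2(1-z_2)\ge0 .
\]
Here $S(x)=\{(x,1)\}$ and $v\equiv-1$,
and the only feasible point is $x=1$, $y=(1,1)$.
Every lower level minimizer is a KKT point,
and $\lambda=(1-2z_2)(1-4z_2)$ at all KKT points.
Choose $d:=(x-1)z_2$, which is nonnegative on $\mc{U}$,
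and $\phi:=d\,(1-2z_2)(1-4z_2)$. Then $\mc{F}\subseteq\mc{K}$.
We use constant extensions.

For $x<1$, the points $z\in Z(x)$ with $(x,z)\in\mc{K}$
are $(x,1/4)$ and those with $z_2=0$.
The best of them is $(x,0)$, which is not in $S(x)$.
Suppose $z^{(j)}=(x^{(j)},0)$ for all $j<k$,
and pick $x\in(0,1)$ different from these $x^{(j)}$.
For small $t>0$, the pair $(x,(x+t,0))$ belongs to the compact set $\mc{U}_k$
and has a negative objective value. So $F(w^{(k)})<0$, which forces
\[
x^{(k)}<1,\qquad y_1^{(k)}\ne x^{(k)},\qquad y_2^{(k)}=0,\qquad
z^{(k)}=(x^{(k)},0).
\]
By induction, the algorithm never stops.
The sequence is bounded, and (a)--(e) hold at each of its accumulation points.
All these points have $y_2^*=0$, so none of them is feasible.
\end{exm}

\end{document}
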